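# A POISSON LAW FOR THE NUMBER OF VARIABLES SELECTED BY THE DOUBLY REGULARIZED SUPPORT VECTOR MACHINE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $L_1$-norm support vector machine (SVM) selects fewer variables than it has training points on the margin. The doubly regularized SVM (DrSVM) adds a ridge penalty, in part to lift this ceiling. We ask by how many variables the ceiling is exceeded. The inputs consist of arbitrary variables together with $p$ independent Gaussian noise variables. We show that, conditionally on a summary of the fit, the excess is close in total variation to a Poisson variable plus independent Bernoulli variables, all with explicit parameters. The Bernoulli terms measure collinearity among the selected variables. The error bound has an absolute constant, and holds for every sample size $n$, every $p$ and every pair of tuning parameters. For Gaussian classes with $p$ proportional to $n$ and a fixed ridge parameter, the numbers of selected variables and of margin points both grow linearly, yet the excess has a Poisson limit. For pure noise with $n$ fixed and $p\to\infty$, the number of selected variables converges to $n-1$ plus a Poisson variable.

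*Key words and phrases:* Elastic net, Kac–Rice formula, $p\gg n$, Poisson approximation, SVM, variable selection.

## 1. Introduction

Given labels $y_i\in\{1,-1\}$ and an input matrix $X$ with rows $x_1^\top,\ldots,x_n^\top$, the DrSVM of Wang, Zhu and Zou (2006) solves

$$\min_{\beta_0,\beta}\ \sum_{i=1}^n[1-y_i(\beta_0+x_i^\top\beta)]_+ +\frac{\lambda_2}{2}\|\beta\|_2^2+\lambda_1\|\beta\|_1. \tag{1}$$

It pairs the hinge loss with the elastic-net penalty of Zou and Hastie (2005). Its path algorithm keeps track of the active variables and the elbow points,

$$\mathcal V=\{j:\beta_j\ne0\},\qquad \mathcal E=\{i:y_i(\beta_0+x_i^\top\beta)=1\}.$$

We assume that both classes are present. If the optimal intercept is not unique we take the smallest one, so that $\mathcal E$ is never empty.

### 1.1. The ceiling on the number of variables

When $\lambda_2=0$, (1) is the $L_1$-norm SVM (Zhu, Rosset, Hastie and Tibshirani (2004)). If its solution is unique, the elbow equations must determine the intercept and the active coefficients, so $|\mathcal V|\le|\mathcal E|-1\le n-1$. One of the two purposes of the ridge term is to escape this restriction. We therefore study the *excess*

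$$D=|\mathcal V|-|\mathcal E|+1. \tag{2}$$

Earlier work describes such counts at a coarser scale. For Gaussian designs, Miolane and Montanari (2021) found the limiting fraction of variables selected by the lasso, and Auddy, Zou, Rahnama Rad and Maleki (2023) adapted their analysis to the elastic net. Liu (2019) studied the limiting fraction of elbow points of the $L_2$-norm SVM. Bellec and Zhang (2021) bounded the variance of the size of the lasso model. When the counts are of order $n$, these results leave an uncertainty of order $\sqrt n$ or more, so they cannot detect an excess of order one. We know of no earlier result on the distribution of $D$.

### 1.2. The law of the excess

Let $X=[U,G]$, and split $\beta=(\gamma,b)$ accordingly. The labels and the $n\times s$ matrix $U$ are deterministic and unrestricted. The $n\times p$ matrix $G$ of noise variables has independent $N(0,1)$ entries. After conditioning on the relevant variables, this includes all the simulation designs of Wang, Zhu and Zou (2006).

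Our main result, Theorem 2, says that when many noise variables are selected and $D$ fluctuates on a smaller scale than their number does,

$$D\ \approx\ \mathrm{Poisson}(\tau)+\sum_j\mathrm{Bernoulli}\Big(\frac{\tau}{\tau+\sigma_j^2}\Big),$$

with independent terms. The mean $\tau$ is the total amount by which the noise variables' correlations with the dual solution overshoot $\lambda_1$, divided by the mean overshoot of one such correlation. The $\sigma_j$ are singular values of a matrix formed from the elbow rows of the selected columns of $U$ and of $Gb$. Each near collinearity thus adds a variable with high probability, which is how the grouping effect appears in the count.

A simple case shows the form of the answer. Suppose that all variables are noise, the classes have equal sizes, and $n$ and $\lambda_1$ are fixed. If $p\to\infty$ and $\lambda_2\sqrt{2n\log p}/\lambda_1\to\tau_0$, then $|\mathcal V|$ converges in law to $n-1+\mathrm{Poisson}(\tau_0)$. For $\tau_0=1$, the limiting probability of selecting more than $n$ variables is $1-2/e$.

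The proofs start from an exact density for the primal and dual solutions. Zhou (2014) obtained such a density for the lasso with a random response. Kac–Rice formulas for smooth empirical risks with random designs appear in Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). Here neither the loss nor the penalty is smooth, and the Jacobian is a nearly square Wishart-type determinant, whose mean supplies the factorial in the Poisson law. We then locate the typical solutions by comparing the densities for different values of $p$ and of the threshold. Varying $p$ is a device from the theory of sample compression (Campi and Garatti (2023)), applied here to variables instead of observations.

Section 2 derives the density, and Section 3 proves the Poisson law. Section 4 obtains unconditional limits in two Gaussian models. Section 5 is a discussion.

## 2. Exact Distribution of the DrSVM

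In this section, we compute the law of the solution for finite $n$ and $p$. Throughout, $\lambda_1,\lambda_2>0$. For use in Section 3.2, we give $\|b\|_1$ its own weight $\lambda>0$, while $\|\gamma\|_1$ keeps the weight $\lambda_1$. The DrSVM is the case $\lambda=\lambda_1$.

Let $h=Gb$ and $\Theta=\{\theta:0\le y_i\theta_i\le1,\ \sum_i\theta_i=0\}$. After minimization over the intercept, the loss equals $\max_{\theta\in\Theta}\theta^\top(y-U\gamma-h)$. Write $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$, applied coordinatewise. Then $(\gamma,b)$ is the solution if and only if, for some $\theta\in\Theta$,

$$\lambda_2\gamma=\mathrm{soft}_{\lambda_1}(U^\top\theta),\qquad \lambda_2b=\mathrm{soft}_{\lambda}(G^\top\theta), \tag{3}$$

$$y-U\gamma-h\ \text{ lies in the normal cone of }\Theta\text{ at }\theta. \tag{4}$$

The usual multipliers are $\alpha_i=y_i\theta_i$. Let $k$ be the number of nonzero entries of $b$, and put

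$$r=\|\theta\|_2,\qquad t=\lambda/r,\qquad S_1=\|b\|_1,\qquad S_2=\|b\|_2^2.$$

By (3),

$$\theta^\top h=\lambda S_1+\lambda_2S_2. \tag{5}$$

Let $H$ be the space of vectors that are supported on $\mathcal E$ and sum to zero, $d=|\mathcal E|-1$ its dimension, and $\Pi$ the orthogonal projection onto it. A subscript $\mathcal V$ extracts the selected columns of a matrix.

**Lemma 1.** *Almost surely on $\{b\ne0\}$, the elbow rows of $[\mathbf 1,X_{\mathcal V}]$ are linearly independent, $\theta$ is unique, and the smallest face of $\Theta$ containing $\theta$ has direction space $H$. In particular, $D\ge0$.*

**Proof.** Fix candidates for $\mathcal V$ and $\mathcal E$. Let $P$ project $\mathbb R^{\mathcal E}$ onto the orthogonal complement of $\mathbf 1$ and the columns of $U_{\mathcal V}$. The elbow equations give $PG_{\mathcal E\mathcal V}b_{\mathcal V}=Py_{\mathcal E}$. If $\mathrm{rank}\,P>k$, this almost surely has no nonzero solution. Otherwise $PG_{\mathcal E\mathcal V}$ almost surely has the same rank as $P$, which is the first claim. The margins determine $\theta$ off $\mathcal E$, and $\beta$ determines $[\mathbf 1,X_{\mathcal V}]^\top\theta$. Hence $\theta$ is unique.

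Now fix $\theta$ and the signs of the coefficients, with $k\ge1$, and define $b$ by (3). The map $G\mapsto h$ is a submersion onto $\mathbb R^n$. Indeed, adding $xb^\top$ to $G$, with $x\perp\theta$, leaves $b$ fixed and adds $S_2x$ to $h$, while rescaling $G$ changes (5) at a nonzero rate. So the elbow equations

$$\Psi(\theta,G):=\Pi(y-U\gamma-h)=0$$

are $d$ independent conditions. The direction space of the face is contained in $H$, because $0<\alpha_i<1$ implies $i\in\mathcal E$. If its dimension is less than $d$, the solutions $(\theta,G)$ form a manifold of dimension less than $np$, and the corresponding matrices $G$ form a null set. $\square$

For a standard normal $\zeta$, let $\pi(t)=\mathrm P(|\zeta|>t)$. The *overshoot* $\xi$ has the law of $|\zeta|-t$ given $|\zeta|>t$. Its density on $(0,\infty)$ is $\kappa(t)e^{-tx-x^2/2}$, where

$$m(t)=\mathrm E\xi,\qquad \kappa(t)=t+m(t)=-\pi'(t)/\pi(t).$$

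Let $B(k;p,\pi)$ denote the binomial probabilities. Let $\mathrm{vol}_k$ be the density of the image of Lebesgue measure on $(0,\infty)^k$ under $x\mapsto(\sum x_j,\sum x_j^2)$.

Define the matrix

$$M=\Pi\,[\,U_{\mathcal V},\ h/\sqrt{S_2}\,],$$

and let $l$ be its number of columns, so that $D=k+l-1-d$. For $J\subseteq\{1,\ldots,l\}$, let $H_J$ be the orthogonal complement in $H$ of the columns $M_J$. Let $\chi_J\in[0,1]$ be the squared length of the projection of $\theta/r$ onto $H_J$. With $1/i!=0$ for $i<0$, put

$$A_D(x)=\sum_{J}\frac{\det(M_J^\top M_J)\,(1-\chi_J+x\chi_J)}{(D-l+|J|)!}. \tag{6}$$

By Lemma 1 and (3), $H$, $M$ and $\chi_J$ are functions of $(\theta,h,S_2)$ that do not involve $p$ or $\lambda$.

**Theorem 1.** *There is a $\sigma$-finite measure $\nu$, not depending on $k$, $p$ or $\lambda$, with the following property. For $k\ge3$, the law of $(\theta,h,S_2)$, restricted to the event that $k$ noise variables are selected, has $\nu$-density*

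$$f_k(p,\lambda)=\frac1\lambda\,B(k;p,\pi(t))\Big(\frac{\lambda_2\kappa(t)}{r}\Big)^k\mathrm{vol}_k(S_1,S_2)\,(k-1)!\,A_D(\omega_k), \tag{7}$$

*where $S_1$ is given by (5) and $\omega_k=t^2(k-S_1^2/S_2)/(k-1)$. For every $k\ge1$, the restricted law depends on $p$ only through the factor $B(k;p,\pi(t))$.*

**Proof.** Fix a face of $\Theta$ and the signs of the coefficients. Then $\Psi$ is smooth, is a submersion in $G$, and has derivative $-\Pi X_{\mathcal V}X_{\mathcal V}^\top\Pi/\lambda_2$ in $\theta$. Apply the coarea formula to the two projections of the manifold $\{\Psi=0\}$, and sum over faces and signs. Since $\theta$ is unique, the joint law of $(\theta,G)$ on $\{b\ne0\}$ is given by the Kac–Rice formula

$$\lambda_2^{-d}\,{\det}_H(\Pi X_{\mathcal V}X_{\mathcal V}^\top\Pi)\ I\,\delta(\Psi)\ \mathrm P(dG)\,d\theta. \tag{8}$$

Here $I$ is the indicator of (4), $\delta$ is the Dirac function on $H$, and $d\theta$ is Lebesgue measure on each face, with unit mass at a vertex. The factor $I\delta(\Psi)$ involves only $\theta$ and $h$. So we may fix $\theta$, let $G$ be standard Gaussian, and compute the density of $(k,h,S_2)$ and the conditional mean of the determinant.

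The entries of $G^\top\theta/r$ are independent standard normal variables. Hence $k$ is binomial, and the law of the selected columns given $k$ does not depend on $p$. This proves the last assertion. The nonzero $|b_j|$ are independent copies of $r\xi/\lambda_2$, so $(S_1,S_2)$ has density

$$\Big(\frac{\lambda_2\kappa(t)}r\Big)^k\mathrm{vol}_k(S_1,S_2)\exp\Big(-\frac{\lambda_2\lambda S_1}{r^2}-\frac{\lambda_2^2S_2}{2r^2}\Big).$$

By (5), the exponential depends only on $(\theta,h,S_2)$, and passing from $S_1$ to $\theta^\top h/r$ contributes the factor $r/\lambda$. Given $b$, the component of $h$ orthogonal to $\theta$ is $N(0,S_2I_{n-1})$. We absorb into $\nu$ all factors free of $k$, $p$ and $\lambda$.

It remains to average the determinant given $b$ and $h$. Rotate the $k$ selected noise columns so that the first becomes $h/\sqrt{S_2}$. The others form the matrix

$$G'=ec^\top+(I_n-ee^\top)\tilde G,\qquad e=\theta/r,$$

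where $\tilde G$ is an $n\times(k-1)$ standard Gaussian matrix. The vector $c$ represents the component of $G_{\mathcal V}^\top e=t\,\mathrm{sign}(b_{\mathcal V})+\lambda_2b_{\mathcal V}/r$ orthogonal to $b_{\mathcal V}$. Thus $\|c\|_2^2=(k-1)\omega_k$.

By the Cauchy–Binet formula, the determinant is the sum over $J$ of $\det(M_J^\top M_J)$ times the determinant of $G'G'^\top$ compressed to $H_J$. Suppose $M_J$ has full column rank, and take an orthonormal basis of $H_J$ in which all vectors but the first are orthogonal to $e$. In this basis the $d-|J|$ rows of $G'$ are independent. The first has expected squared length $(k-1)(1-\chi_J+\omega_k\chi_J)$, and the others are standard Gaussian. Gram–Schmidt orthogonalization shows that the expected determinant is

$$(1-\chi_J+\omega_k\chi_J)\,\frac{(k-1)!}{(k-1-d+|J|)!}.$$

This also holds when $H_J=\{0\}$. Since $k-1-d=D-l$, summing over $J$ gives (7). $\square$

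## 3. The Poisson Law

In this section, $\lambda=\lambda_1$ unless stated otherwise. Let $\mathcal F$ be the $\sigma$-field generated by $(\theta,h,S_2)$. It determines the fitted values, the elbow and $S_1$, but not $k$. On $\{b\neq0\}$ define the $\mathcal F$-measurable quantities

$$\Lambda=p\,\pi(t),\qquad \tau=\frac{\lambda_2S_1}{r\,m(t)},\qquad \omega=t^2\,\frac{\mathrm{Var}\,\xi}{\mathrm E\xi^2},\qquad \Gamma=I_n+\frac{\omega-1}{r^2}\,\Pi\theta\theta^\top\Pi.$$

The matrix $\Gamma$ is positive definite. Let $\sigma_1^2,\ldots,\sigma_l^2$ be the eigenvalues of $M^\top\Gamma^{-1}M$. Let $Q$ be the law of a sum of independent variables, one Poisson with mean $\tau$ and the others Bernoulli with means $\tau/(\tau+\sigma_j^2)$, $j=1,\ldots,l$. Denote the variance of $Q$ by $v$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $y,U,p,\lambda_1,\lambda_2$ and all $K\ge2$, the following holds with probability at least $1-C/K$. If $b\ne0$ and $\Lambda\ge K$, then $|k-\Lambda|\le C\sqrt{\Lambda\log\Lambda}$ and*

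$$d_{TV}\big(\mathrm{Law}(D\mid\mathcal F),\,Q\big)\le\frac{C}{1-\Lambda/p}\sqrt{\frac{(1+v)\log\Lambda}{\Lambda}}. \tag{9}$$

Thus $\Lambda$ is essentially the number of selected noise variables. The approximation is accurate when this number is large, stays below a fixed fraction of $p$, and is much larger than $v\log\Lambda$. Nothing is assumed about the number of columns of $U$ or their correlations. If two selected columns of $U$ coincide, for example, one of the $\sigma_j$ vanishes and its Bernoulli variable equals one.

In the proof, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1. Sums of overshoots

Let $W_t=\xi/m(t)$. Let $T_k$ be the sum of $k$ independent copies of $(W_t,W_t^2)$, and $q_{k,t}$ its density. Since $\mathrm{vol}_k(as_1,a^2s_2)=a^{k-3}\mathrm{vol}_k(s_1,s_2)$, we have, for every $a>0$,

$$\kappa(t)^k\,\mathrm{vol}_k(S_1,S_2)=\frac{a^{3-k}e^{atS_1+a^2S_2/2}}{m(t)^{3}}\ q_{k,t}(x_a),\qquad x_a=\Big(\frac{aS_1}{m(t)},\frac{a^2S_2}{m(t)^2}\Big). \tag{10}$$

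Chatterjee (2017) used this representation, with a local limit theorem, to study the intersection of a simplex and a sphere. We also need a ratio limit estimate in the spirit of Chung and Erdős (1951). Write $\varepsilon_x=\sqrt{(\log x)/x}$.

**Lemma 2.** *The following hold for all $t>0$ and all $k$ larger than an absolute constant.*

*(a) If $\|x-\mathrm ET_k\|_2\le\sqrt k$, then $q_{k,t}(x)\ge c/k$.*

*(b) If $q_{k,t}(x)\ge k^{-10}$, then $\|x-\mathrm ET_k\|_2\le Ck\varepsilon_k$ and $|q_{k\pm1,t}(x)/q_{k,t}(x)-1|\le C\varepsilon_k$.*

**Proof.** The bounds for Mills' ratio give $m(t)\asymp1/(1+t)$ and $\kappa(t)\asymp1+t$. So the density of $W_t$ lies between $ce^{-x-x^2}$ and $Ce^{-cx}$, and $1+c\le\mathrm EW_t^2\le C$. Since $\mathrm{vol}_3$ is bounded, $q_{i,t}\le C$ for all $i\ge3$. Also $\mathrm{vol}_2$ and $\mathrm{vol}_3$ are bounded below near $(1,3/4)$. Hence the laws of $T_2$ and $T_3$ dominate one absolutely continuous measure $\nu_0$, of mass $c_0>0$, for all $t$.

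Part (a) is the local limit theorem for bounded densities (Bhattacharya and Rao (1976, Theorem 19.1)). Its Fourier proof is uniform in $t$, because the laws of $T_3$ have uniformly bounded densities and third moments, and share the component $\nu_0$.

For (b), split $T_k$ into two halves. Truncate the copies of $W_t$ at $C\log k$ and apply Bernstein's inequality. Each half is then farther than $Ck\varepsilon_k/2$ from its mean with probability at most $k^{-11}$. The other half has a bounded density, so $q_{k,t}(x)=O(k^{-11})$ whenever $\|x-\mathrm ET_k\|_2>Ck\varepsilon_k$. This proves the first assertion.

For $i=2,3$, let $\psi_i\le1$ be the density of $\nu_0$ with respect to the law of $T_i$. Then $\nu_0*q_{k-2,t}$ is the density of $T_{k-2+i}$, weighted by $\psi_i$ evaluated at the sum of one block of $i$ terms. By exchangeability, we may replace the weight by its average over $\lfloor k/6\rfloor$ disjoint blocks. By Hoeffding's inequality, this average is within $C\varepsilon_k$ of $c_0$, except with probability $k^{-12}$. The sum of the terms outside the blocks has a bounded density. Therefore

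$$|\nu_0*q_{k-2,t}-c_0\,q_{k-2+i,t}|\le C\varepsilon_k\,q_{k-2+i,t}+k^{-11},\qquad i=2,3.$$

Hence $|q_{k+1,t}-q_{k,t}|\le C\varepsilon_k(q_{k,t}+q_{k+1,t})+Ck^{-11}$. Using this at $k$ and at $k-1$ completes the proof. $\square$

### 3.2. Typical solutions

Given $\mathcal F$, call an integer $k\ge3$ *typical* if, with $j=\lfloor\max(k,\Lambda)\rfloor$,

$$|k-\Lambda|\le12j\varepsilon_j, \tag{11}$$

$$q_{k,t}(x_a)\ge k^{-10}\quad\text{for some }a>0. \tag{12}$$

All other integers are atypical.

**Lemma 3.** *For all $j$ larger than an absolute constant,*

$$\mathrm P\big(b\ne0,\ k\text{ is atypical},\ \lfloor\max(k,\Lambda)\rfloor=j\big)\le Cj^{-3}.$$

**Proof.** We fix $1\le k\le j$ and bound its contribution by $Cj^{-4}$. The principle is that the law of the solution has mass at most one for every choice of $(p,\lambda)$.

Suppose first that (11) fails, as it must if $k\le2$. Put $\varepsilon=12\varepsilon_j$ and $p'=p\pm\lfloor\varepsilon p/8\rfloor$, using the sign of $k-\Lambda$. Note that $p\ge j$. For every $i$ between $p$ and $p'$, the number $k/i-\pi(t)$ has that sign and has absolute value at least $\varepsilon j/(2p)$. In particular $p'>k$. Since

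$$\frac{B(k;i,\pi)}{B(k;i-1,\pi)}=\frac{1-\pi}{1-k/i},$$

we obtain

$$\frac{B(k;p',\pi(t))}{B(k;p,\pi(t))}\ge e^{\varepsilon^2j/32}\ge j^4.$$

By the last assertion of Theorem 1, each sign contributes probability at most $j^{-4}$.

Now suppose that (11) holds and (12) fails. Then $k\asymp j$ and $k/2\le\Lambda\le2k$. We keep $(\theta,h,S_2)$ fixed and replace $\lambda_1$ by $\lambda=u\lambda_1$ in the penalty on $b$. By (5), $t$ and $S_1$ become $t'=ut$ and $S_1'=S_1/u$, so their product is unchanged.

We choose $u$ as follows. The function $g(t)=t/(\mathrm EW_t^2)^{1/2}$ satisfies $ct\le g(t)\le t$. Moreover $\log g$ is Lipschitz in $\log t$, because $\frac{d}{dt}\mathrm E\xi^i=-\mathrm{Cov}(\xi^i,\xi)$ and $t\,m(t)\le1$. Also $tS_1/\sqrt{kS_2}$ lies in $[t/\sqrt k,t]$. Hence, among the $O(k\log k)$ powers of $1+1/k$ in $[1/(2\sqrt k),C]$, there is a $u$ with

$$g(t')=\frac{tS_1}{\sqrt{kS_2}}\,\big(1+O(1/k)\big).$$

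Take $a=k\,m(t')/S_1'$. For the new problem, the point $x_a$ in (10) is

$$(k,\ k^2S_2/S_1'^2)=(k,\ k\,\mathrm EW_{t'}^2+O(1)),$$

and $q_{k,t'}\ge c/k$ there by Lemma 2(a). For the original problem, $q_{k,t}(x_a)<k^{-10}$.

The other factors differ by powers of $k$. We have $m(t')/m(t)\le C\sqrt k$. We also have $\omega_k\le t^2$ and $\omega_k'\ge ct'^2$, so (6) gives $A_D(\omega_k)\le CkA_D(\omega_k')$. Applying (7) and (10) to both problems with the same $a$, we get, for every $p'\ge k$,

$$B(k;p',\pi(t'))\,f_k(p,\lambda_1)\le Ck^{-13/2}f_k(p',u\lambda_1). \tag{13}$$

It remains to average over $p'$. The condition $k/2\le\Lambda\le2k$ confines $t$ to a deterministic interval on which $\log\pi(t)$ varies by at most $\log4$. Since $u\kappa(ut)\le C\kappa(t)$, we have $\pi(t')\in[\pi_0,C\pi_0]$ for some $\pi_0$ depending only on $k,p,u$.

Now $(k/p')B(k;p',\pi(t'))$ is the probability that the $k$th success in Bernoulli trials occurs at trial $p'$. By Chebyshev's inequality, its sum over $k/(2C\pi_0)\le p'\le2k/\pi_0$ is at least $1/2$. The sum of $1/p'$ over this range is bounded. Multiply (13) by $k/p'$, sum over $p'$, integrate with respect to $\nu$ over the points assigned to $u$, and sum over $u$. The resulting probability is at most $Ck^{-11/2}\,k\log k\le Cj^{-4}$. $\square$

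### 3.3. Proof of Theorem 2

We may assume that $K$ is large. By Lemma 3,

$$\mathrm E[\Lambda;\ b\ne0,\ \Lambda\ge K,\ k\text{ atypical}]\le C/K.$$

By Markov's inequality, we may therefore discard an event of probability $C/K$ and assume that the realized $k$ is typical and that

$$\mathrm P(k\text{ atypical}\mid\mathcal F)\le1/\Lambda. \tag{14}$$

The bound on $|k-\Lambda|$ then follows from (11).

We first express $Q$ through (6). The compression of $\Gamma$ to $H_J$ has determinant $1-\chi_J+\omega\chi_J$. Jacobi's identity for complementary minors gives

$$\det(M_J^\top M_J)(1-\chi_J+\omega\chi_J)=\det\Gamma\cdot\det(M_J^\top\Gamma^{-1}M_J).$$

Writing $e_j$ for the elementary symmetric polynomials, we obtain

$$\tau^iA_i(\omega)=\det\Gamma\sum_{j=0}^l\frac{\tau^{i-j}}{(i-j)!}\ \tau^je_{l-j}(\sigma_1^2,\ldots,\sigma_l^2)\ \propto\ Q_i. \tag{15}$$

The Bernoulli variables arise by the same algebra as for determinantal processes (Hough, Krishnapur, Peres and Virág (2006)).

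Put $P_i=\mathrm P(D=i\mid\mathcal F)$. The support of $Q$ is $\{i\ge l-\mathrm{rank}\,M\}$. It carries $P$, because Lemma 1 gives $d\le\mathrm{rank}\,M+k-1$. On this support let $\psi_i=P_i/Q_i$. The value $D=i$ corresponds to $k=i+d-l+1$, and for $k\ge3$ the $P_i$ are proportional to $f_k(p,\lambda_1)$.

Suppose that $k$ or $k+1$ is typical, and take the corresponding $a$ from (12). By (7), (10) and (15),

$$\psi_{i+1}=\psi_i\cdot\frac{(p-k)\pi(t)}{(k+1)(1-\pi(t))}\cdot\frac{k\,m(t)}{aS_1}\cdot\frac{q_{k+1,t}(x_a)}{q_{k,t}(x_a)}\cdot\frac{A_{i+1}(\omega_{k+1})\,A_i(\omega)}{A_{i+1}(\omega)\,A_i(\omega_k)}.$$

By (11), the first ratio is $1+O(\varepsilon_\Lambda/(1-\pi(t)))$. By Lemma 2(b), the second and third are $1+O(\varepsilon_\Lambda)$. The same lemma gives

$$S_1^2/S_2=(1+O(\varepsilon_\Lambda))\,k/\mathrm EW_t^2.$$

Since $\omega=t^2(1-1/\mathrm EW_t^2)\ge ct^2$, both $\omega_k$ and $\omega_{k+1}$ equal $\omega(1+O(\varepsilon_\Lambda))$. The functions $A_i$ are affine with nonnegative coefficients, so the last ratio is also $1+O(\varepsilon_\Lambda)$.

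If neither $k$ nor $k+1$ is typical, we use $\min(Q_i,Q_{i+1})|\psi_{i+1}-\psi_i|\le P_i+P_{i+1}$. Together with (14), the two cases give

$$\sum_i\min(Q_i,Q_{i+1})\,|\psi_{i+1}-\psi_i|\le\frac{C\varepsilon_\Lambda}{1-\pi(t)}+\frac2\Lambda. \tag{16}$$

We finish with a discrete form of the isoperimetric inequality for log-concave laws (Bobkov (1999)). As a convolution of log-concave sequences, $Q$ is log-concave. Let $i_0$ be its mode. For $i\ge i_0$,

$$\sum_{j>i}\frac{Q_j}{Q_{i+1}}\le\sum_{j\ge i_0}\frac{Q_j}{Q_{i_0}}\le\frac1{Q_{i_0}},$$

and likewise $\sum_{j\le i}Q_j\le Q_i/Q_{i_0}$ for $i<i_0$. Telescoping from $i_0$ yields

$$d_{TV}(P,Q)\le\sum_iQ_i|\psi_i-\psi_{i_0}|\le\frac1{Q_{i_0}}\sum_i\min(Q_i,Q_{i+1})\,|\psi_{i+1}-\psi_i|.$$

Chebyshev's inequality gives $Q_{i_0}\ge c/\sqrt{1+v}$, and (9) follows from (16). $\square$

## 4. Two Gaussian Models

In this section, we obtain limits with deterministic means. The first model contains the balanced simulation designs of Wang, Zhu and Zou (2006). The classes have equal sizes. The rows $u_i$ of $U$ are independent $N(y_i\mu,\Sigma)$ vectors, independent of $G$, where $s$, $\mu\ne0$ and the positive definite matrix $\Sigma$ are fixed. We let $n\to\infty$ with

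$$p/n\to\varphi\in(0,\infty),\qquad \lambda_1/\sqrt n\to\lambda_*\in(0,\infty),\qquad\lambda_2=o(n/\log n). \tag{17}$$

Let $z=(y,yu)$ for an observation from an equal mixture of the two classes, and let $\zeta$ be an independent standard normal variable. Put $N(\rho)=\{\varphi\,\mathrm E(\rho|\zeta|-\lambda_*)_+^2\}^{1/2}$. For $w\in\mathbb R^{s+1}$ and $\varsigma,\rho,\eta>0$, let $\alpha_*$ be $(1-z^\top w-\varsigma\zeta)/\eta$ clipped to $[0,1]$, and consider the equations

$$\mathrm E(\alpha_*z)=0,\qquad \mathrm E\alpha_*^2=\rho^2,\qquad \mathrm P(0<\alpha_*<1)=\varphi\,\pi(\lambda_*/\rho)=\frac{\eta N(\rho)}{\varsigma}. \tag{18}$$

**Theorem 3.** *The system (18) has a unique solution. Under (17), $\tau/\lambda_2\to\eta$ in probability, and*

$$d_{TV}\big(\mathrm{Law}(D\mid\mathcal F,U),\ \mathrm{Poisson}(\tau)\big)=O_P\Big(\sqrt{(1+\lambda_2)(\log n)/n}\Big).$$

*In particular, for fixed $\lambda_2$, $D$ converges in law to $\mathrm{Poisson}(\eta\lambda_2)$. If $\lambda_2\to\infty$, then $(D-\tau)/\sqrt\tau$ converges in law to $N(0,1)$.*

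When $D=0$, the elbow equations alone determine the coefficients, as they do for the $L_1$-norm SVM. For fixed $\lambda_2$, this happens with limiting probability $e^{-\eta\lambda_2}$.

In the second model the number of selected variables stays bounded, so Theorem 2 gives no information. The Poisson law holds nevertheless. Let $n_+$ and $n_-$ be the class sizes.

**Theorem 4.** *Let $X=G$, and fix $n\ge3$, the labels and $\lambda_1$. Suppose that $p\to\infty$ and*

$$\frac{\lambda_2}{\lambda_1}\sqrt{\frac{8n_+n_-\log p}{n}}\to\tau_0\in(0,\infty).$$

*Then $\mathrm P(|\mathcal E|=n)\to1$, and $|\mathcal V|$ converges in law to $n-1+\mathrm{Poisson}(\tau_0)$.*

### 4.1. Proof of Theorem 3

We need first-order limits for the quantities in Theorem 2. We obtain them by the Gaussian min-max method of Thrampoulidis, Oymak and Hassibi (2015).

**The Limiting Problem**

For $\varsigma\ge0$ and a $[0,1]$-valued function $\alpha$ of $(z,\zeta)$, let

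$$L(w,\varsigma;\alpha)=\mathrm E\,\alpha(1-z^\top w-\varsigma\zeta)-\varsigma N\big(\sqrt{\mathrm E\alpha^2}\big),\qquad R(w,\varsigma)=\max_\alpha L(w,\varsigma;\alpha).$$

The function $N$ is increasing and strictly convex, and $N(\rho)=o(\rho)$ at zero. Taking $\alpha$ to be a small multiple of the indicator of $\{z^\top w+\varsigma\zeta<0\}$ shows that $R$ is coercive, and positive when $\varsigma>0$. The set of functions $\alpha$ is convex and weakly compact, so $L$ has a saddle point $(w_*,\varsigma_*;\alpha_*)$. Denote its value by $R_*$.

We claim that $\varsigma_*>0$. Otherwise $w_*=(\beta_0,\gamma)$ minimizes $\mathrm E(1-z^\top w)_+$. This risk is at least one when $\gamma=0$, and is smaller at $w=(0,\varepsilon\mu)$ for small $\varepsilon>0$. So $\gamma\ne0$, and $\alpha_*$ is the indicator of $\{z^\top w_*<1\}$. It is nonzero and independent of $\zeta$. Hence $\partial L/\partial\varsigma<0$, a contradiction.

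Thus $\rho=(\mathrm E\alpha_*^2)^{1/2}>0$. The saddle point conditions say that $\alpha_*$ has the clipped form with $\eta=\varsigma_*N'(\rho)/\rho$, that $\mathrm E(\alpha_*z)=0$, and that $-\mathrm E(\alpha_*\zeta)=N(\rho)$. In particular $R_*=\mathrm E\alpha_*$. Gaussian integration by parts gives

$$N(\rho)N'(\rho)=\varphi\rho\,\pi(\lambda_*/\rho),\qquad -\mathrm E(\alpha_*\zeta)=\frac{\varsigma_*}{\eta}\,\mathrm P(0<\alpha_*<1),$$

so these conditions are equivalent to (18).

Saddle points form a product set, and $L$ is strictly concave in $\alpha$ when $\varsigma>0$. Hence $\alpha_*$ is unique. On $\{0<\alpha_*<1\}$, which meets both classes, it is an affine function of $(z,\zeta)$ whose coefficients determine $\eta$, $w_*$ and $\varsigma_*$. This proves uniqueness.

**Convergence of the Solution**

Restrict $w=(\beta_0,\gamma)$ and $b$ to fixed large balls. Let $Z$ have rows $(y_i,y_iu_i^\top)$, and let $\tilde G=\mathrm{diag}(y)G$. Up to a uniform $o(1)$, the objective (1) divided by $n$ is the maximum over $\alpha\in[0,1]^n$ of

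$$\mathcal P=n^{-1}\{\alpha^\top(\mathbf 1-Zw-\tilde Gb)+\lambda_1\|b\|_1\}.$$

With independent standard Gaussian vectors $\zeta\in\mathbb R^n$ and $g\in\mathbb R^p$, put

$$\mathcal A=n^{-1}\{\alpha^\top(\mathbf 1-Zw-\|b\|_2\zeta)-\|\alpha\|_2\,g^\top b+\lambda_1\|b\|_1\}.$$

The Gaussian min-max inequality states that, over any deterministic compact sets and for every $x$,

$$\mathrm P\big(\min_{w,b}\max_\alpha\mathcal P<x\big)\le2\,\mathrm P\big(\min_{w,b}\max_\alpha\mathcal A\le x\big),$$

$$\mathrm P\big(\max_\alpha\min_{w,b}\mathcal P>x\big)\le2\,\mathrm P\big(\max_\alpha\min_{w,b}\mathcal A\ge x\big). \tag{19}$$

The extra variable $w$ is accommodated by applying the usual statement, given $Z$, to $(b,\varepsilon w)$ and letting $\varepsilon\to0$.

Let $\bar\alpha_i=\alpha_*(z_i,\zeta_i)$, and let $\bar b$ be $\mathrm{soft}_{\lambda_*}(\rho g)$ rescaled to length $\varsigma_*$. Let $L_n$ be $L$ with sample means over $(z_i,\zeta_i)$. Soft thresholding and the law of large numbers give $\min_{\|b\|_2=\varsigma}\mathcal A=L_n(w,\varsigma;\alpha)+o_P(1)$, uniformly.

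The clipped form of $\bar\alpha$ implies $(\mathbf 1-Zw_*-\varsigma_*\zeta-\eta\bar\alpha)^\top(\alpha-\bar\alpha)\le0$. Writing $x=\|\alpha\|_2/\sqrt n$, we therefore have

$$\min_{w,b}\mathcal A\le R_*-\varsigma_*\{N(x)-N(\rho)-N'(\rho)(x-\rho)\}-\eta\{\rho x-\bar\alpha^\top\alpha/n\}+o_P(1). \tag{20}$$

In the other direction,

$$\max_\alpha\mathcal A\ge\max\Big\{R(w,\|b\|_2),\ R_*+N(\rho)\big(\|b\|_2-\bar b^\top b/\varsigma_*\big)\Big\}-o_P(1). \tag{21}$$

The first bound in (21) follows from the law of large numbers on a finite net of pairs $(w,\varsigma)$. For the second, take $\alpha=\bar\alpha$ and use $\rho g^\top b-\lambda_*\|b\|_1\le\mathrm{soft}_{\lambda_*}(\rho g)^\top b$.

By (19)–(21) and the minimax theorem, the saddle value of $\mathcal P$ tends to $R_*$. For any $\varepsilon>0$, the right side of (20) is below $R_*$ by a fixed amount when $\|\alpha-\bar\alpha\|_2\ge\varepsilon\sqrt n$. The right side of (21) is above $R_*$ by a fixed amount when $\|w-w_*\|_2+\|b-\bar b\|_2\ge\varepsilon$. Now consider the statistics

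$$w,\qquad\|b\|_2,\qquad\frac{\|b\|_1}{\sqrt n},\qquad\frac{\|\alpha\|_2}{\sqrt n},\qquad\frac1n\sum_{y_i=1}\alpha_i(1-\alpha_i),\qquad\frac1n\sum_{y_i=-1}\alpha_i(1-\alpha_i).$$

They are Lipschitz in these distances, and have deterministic limits at $(w_*,\bar b,\bar\alpha)$. Apply (19) to the sets where one of them differs from its limit by at least $\varepsilon$. It follows that they have the same limits at the solution. That solution is interior to the balls, so by convexity the restriction has no effect.

Consequently $b\ne0$ with probability tending to one, $t\to t_*=\lambda_*/\rho$ and $\Lambda/n\to\varphi\pi(t_*)$. Moreover

$$\frac{S_1}{\sqrt n}\to\frac{\varsigma_*\varphi\rho\,\pi(t_*)\,m(t_*)}{N(\rho)},\qquad\frac{\tau}{\lambda_2}\to\frac{\varsigma_*\varphi\,\pi(t_*)}{N(\rho)}=\eta.$$

The last two statistics show that $\mathcal E$ contains at least $cn$ points of each class, where constants now depend on the model.

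**The Bernoulli Terms**

Apply the uniform law of large numbers to slabs. For small $\varepsilon$, with probability tending to one, no unit vector $(x_0,x)$ has $|x_0+u_i^\top x|\le\varepsilon$ at more than $cn/2$ points. Using the elbow points of both classes, we get

$$\|\Pi(Ux+x_0y)\|_2^2\ge c'n(\|x\|_2^2+x_0^2)\quad\text{for all }(x_0,x).$$

Now $\Pi h=\Pi(y-U\gamma)$, and $\gamma$, $\|b\|_2$ and $\omega$ are bounded. Hence $\min_j\sigma_j^2\ge c''n$. The Bernoulli terms in $Q$ thus have total mean $O_P(\lambda_2/n)$, and $v=O_P(\lambda_2)$. Theorem 2, applied conditionally on $U$, completes the proof. $\square$

### 4.2. Proof of Theorem 4

We apply (8) to the relative interior of $\Theta$, where $d=n-1$. The rescaling below is familiar from the boundary of a Gaussian polytope (Calka and Yukich (2015)).

The vector $\Pi y$ has the same signs as $y$, and has length $Y=2\sqrt{n_+n_-/n}$. Hence $\theta=re$ is interior whenever $0<r<1$ and the unit vector $e\in H$ is within a small fixed angle $\varepsilon$ of $\Pi y$. At such points, (4) reduces to $\Psi=0$.

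Fix $k\ge d$. After sign changes, the projections onto $H$ of the selected columns are $c_j=(t+\xi_j)e+g_j$. Here the $\xi_j$ are overshoots and the $g_j$ are standard Gaussian in $H\cap e^\perp$, all independent. We have $\Pi h=rT/\lambda_2$, where $T=\sum_j\xi_jc_j$.

By rotational invariance, the determinant-weighted density of $\Pi h$ at a point depends only on the length of that point and its angle with $e$. Integrating (8) over $e$ therefore bounds $\mathrm P(|\mathcal E|=n,|\mathcal V|=k)$ from below by

$$\int_0^1B(k;p,\pi(t))\Big(\frac r{\lambda_2Y}\Big)^{d-1}\,\mathrm E\Big[{\det}_H\Big(\sum_jc_jc_j^\top\Big)\,\delta\Big(\|T\|_2-\frac{\lambda_2Y}r\Big);\ \angle(T,e)<\varepsilon\Big]\frac{dr}r.$$

Substitute $\Lambda=p\pi(t)$, so that $dr/r=d\Lambda/(\Lambda t\kappa(t))$. For fixed $\Lambda$, we have $t\sim\kappa(t)\sim\sqrt{2\log p}$ and $\lambda_2Y/r\to\tau_0$. The binomial probability tends to $e^{-\Lambda}\Lambda^k/k!$, and the density of $t\xi_j$ tends to $e^{-x}$ locally uniformly.

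As functions of the $t\xi_j$ and $g_j$, locally uniformly and together with their derivatives,

$$T\to\Big(\sum_jt\xi_j\Big)e,\qquad t^{-2}\,{\det}_H\Big(\sum_jc_jc_j^\top\Big)\to{\det}_H\Big(\sum_j(e+g_j)(e+g_j)^\top\Big).$$

The last determinant has mean $k!/(k-d)!$, by Gram–Schmidt orthogonalization. In the limit, the Dirac function evaluates the gamma density with shape $k$ at $\tau_0$, and the integral over $\Lambda$ equals $1/k$. Fatou's lemma gives

$$\liminf_{p\to\infty}\mathrm P(|\mathcal E|=n,|\mathcal V|=k)\ge\frac{\tau_0^{1-d}}k\cdot\frac{k!}{(k-d)!}\cdot\frac{\tau_0^{k-1}e^{-\tau_0}}{(k-1)!}=\frac{e^{-\tau_0}\tau_0^{k-d}}{(k-d)!}.$$

These lower bounds sum to one over $k\ge d$, so each of them is a limit. $\square$

## 5. Discussion

We have determined how many variables the ridge term adds beyond the ceiling $|\mathcal E|-1$. The noise variables contribute a Poisson term, and collinearity among the other selected variables contributes Bernoulli terms. In the Gaussian model of Theorem 3, the excess appears once $\lambda_2$ is of order one, and grows like $\eta\lambda_2$ throughout the range $\lambda_2=o(n/\log n)$.

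We close with one extension and three limitations.

- Sections 2 and 3 use the loss only through the box that defines $\Theta$ and the right side of the elbow equations. They apply without change to quantile regression with the elastic-net penalty, where $y$ is real and the box at level $q$ is $[q-1,q]^n$.
- The exact density needs the columns of $G$ to be independent and Gaussian. We have not proved the law for other noise distributions.
- The bound (9) is uninformative when $v$ is comparable to $\Lambda$, so Theorem 3 does not cover $\lambda_2$ of order $n$. Some restriction is needed. For balanced classes and $\lambda_2\to\infty$ with the data fixed, all $\alpha_i$ eventually equal one, and $k$ is then binomial.
- The tuning parameters are deterministic. The behavior of $D$ as a process along a solution path, and hence its law after cross-validation, remains open.

## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.

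Auddy, A., Zou, H., Rahnama Rad, K. and Maleki, A. (2023). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers (extended version). arXiv:2310.17629.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley, New York.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903-1921.

Calka, P. and Yukich, J. E. (2015). Variance asymptotics and scaling limits for Gaussian polytopes. *Probab. Theory Related Fields* **163**, 259-301.

Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. *J. Mach. Learn. Res.* **24**.

Chatterjee, S. (2017). A note about the uniform distribution on the intersection of a simplex and a sphere. *J. Topol. Anal.* **9**, 717-738.

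Chung, K. L. and Erdős, P. (1951). Probability limit theorems assuming only the first moment I. *Mem. Amer. Math. Soc.* **6**.

Hough, J. B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. *Probab. Surv.* **3**, 206-229.

Liu, H. (2019). Exact high-dimensional asymptotics for support vector machine. arXiv:1905.05125.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**, 2313-2335.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. In *Conference on Learning Theory*.

Wang, L., Zhu, J. and Zou, H. (2006). The doubly regularized support vector machine. *Statist. Sinica* **16**, 589-615.

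Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* **109**, 1495-1516.

Zhu, J., Rosset, S., Hastie, T. and Tibshirani, R. (2004). 1-norm support vector machines. *Neural Inf. Process. Systems* **16**, 49-56.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. Ser. B* **67**, 301-320.
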